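\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{What the Particle Loss Certifies in Path-Guided Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-guided particle-based sampling (PGPS) learns a vector field by minimizing a continuity-equation residual that is evaluated and centered on the sampler's own particles. Its existing analysis assumes that these particles already follow the prescribed density path. We remove this assumption and determine the largest total variation error compatible with loss $\eps^2$. We work in continuous time, with infinitely many particles and no Langevin adjustment, and we allow Lipschitz fields with no common bound on their Lipschitz constants. Under smoothness and moment conditions on the path, the worst-case error equals, up to a path-dependent constant, the value of a scalar control problem. We also identify exactly the possible limit laws as the loss vanishes. For smooth Gaussian paths the error is $\eps^{\theta+o(1)}$ with an explicit $\theta\in(0,1]$, and strong shrinkage drives $\theta$ to zero. Among paths satisfying suitable moment bounds, none improves on geometric tempering by more than a factor $\eps^{o(1)}$. On Neal's funnel, vanishing loss along the Log-weighted Shrinkage path forces vanishing error if and only if the target is not shrunk. With shrinkage parameter $\beta$, arbitrarily small loss is compatible with error $1-O(\beta^{1/4})$.
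\end{abstract}

\section{Introduction}

A distribution known up to its partition function can be sampled by fixing a density path $\{p_t\}$ from a simple law $p_0$ to the target $p_1$ and learning a vector field that carries particles along it. Training minimizes the squared residual of the continuity equation. One term of that residual, the time derivative of the log partition function, is an expectation under $p_t$ and is unknown.

Path-Guided Particle-based Sampling (PGPS) of \citet{fan} replaces this expectation by the plain average over the current particles. It also introduces the Log-weighted Shrinkage (LwS) path, which contracts the target at early times to help the particles find its modes. Theorem~4.2 and Proposition~4.4 of that paper together state a Wasserstein error of the order of the square root of the loss, plus a discretization term. Their constant depends on a Lipschitz bound for the fields, and their loss is computed with particles distributed exactly as $p_t$.

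The algorithm does not have such particles. It has those that its own field has produced. An error in the particles biases the centering, the biased centering changes the equation being solved, and solving the changed equation can enlarge the error. We ask how much of the square-root guarantee survives this feedback when only the value of the loss is known.

The answer is governed by one scalar, the \textbf{hidden mass}, which is the fraction of $p_t$ that the particles have vacated. Opening hidden mass costs loss. Once opened, it can be relocated at arbitrarily small cost to wherever $p_t$ grows fastest, and it then grows for free. We make three contributions, all for the continuous-time, infinite-particle method without Langevin adjustment.
\begin{enumerate}
\item Under the smoothness and moment conditions of Assumption~\ref{ass}, we prove lower and upper bounds on the worst-case error at loss $\eps^2$ that match up to a path-dependent constant. We also characterize all limit laws as $\eps\to0$ (Theorem~\ref{thm:main}).
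\item We prove a lower bound for every path satisfying Assumption~\ref{ass}(a), in terms of the Neyman--Pearson power function of the endpoints. If the time score $\partial_t\ln p_t$ has bounded moments of all orders, the bound is within $\eps^{o(1)}$ of the guarantee we prove for any geometric path satisfying Assumption~\ref{ass}(a) (Theorem~\ref{thm:path}).
\item We compute the exact error exponent of every smooth Gaussian path (Theorem~\ref{thm:gauss}). On Neal's funnel we show that any shrinkage of the target allows the loss to vanish while the error does not (Theorem~\ref{thm:funnel}).
\end{enumerate}
The lower bounds use smooth, compactly supported fields whose Lipschitz constants may grow as the loss decreases. They limit what the loss can certify. We do not claim that gradient descent finds these fields.

\section{Background}

Let $p_t=\hat p_t/Z_t$, $t\in[0,1]$, be a path of densities on $\R^d$, and let $g_t=\partial_t\ln p_t$ be its \emph{time score}. The LwS path with parameters $\alpha\in[0,1]$ and $\beta\in(0,1]$ is
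\begin{equation}\label{eq:lws}
\ln\hat p_t(x)=(1-t)\ln p_0\big((1-\alpha t)x\big)+t\ln\hat p_1(x/b_t),\qquad b_t=\beta+(1-\beta)t .
\end{equation}
The choice $(\alpha,\beta)=(0,1)$ gives the \emph{geometric path} $p_t\propto p_0^{1-t}p_1^t$.

A field $\phi$ is \emph{admissible} if $\phi_t(x)$ and $\nabla\phi_t(x)$ are continuous in $(t,x)$ and $\nabla\phi$ is bounded. Let $X_t$ be its flow, and let $q_t$ be the density of $X_t(x)$ when $x\sim p_0$. Define the residual
\[
\Rc_t=g_t+\nabla\ln p_t\cdot\phi_t+\nabla\cdot\phi_t .
\]
Divide the PGPS training loss by the number of particles, let that number tend to infinity, and integrate over time. The result is the \emph{particle loss}
\begin{equation}\label{eq:loss}
\Lc(\phi)=\int_0^1\E_{q_t}\Big[\big(\Rc_t-\E_{q_t}g_t\big)^2\Big]\dd t .
\end{equation}
The unknown $\partial_t\ln Z_t$ cancels in \eqref{eq:loss}. We set $\Lc(\phi)=\infty$ unless $g_t\in L^1(q_t)$ for almost every $t$. Our object of study is
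\[
\omega(\eps)=\sup\big\{\TV(q_1,p_1):\ \phi\text{ admissible},\ \Lc(\phi)\le\eps^2\big\},
\]
where $\TV(q,p)=\sup_B|q(B)-p(B)|$. We call the loss \emph{consistent} for the path if $\omega(\eps)\to0$ as $\eps\to0$. We identify densities with their laws, write $y_\pm=\max\{\pm y,0\}$, and write $\Rightarrow$ for weak convergence.

The residual is the rate of change of the log importance weight along a trajectory \citep{vj,tian}. Indeed, Liouville's formula gives
\begin{equation}\label{eq:weight}
\Rc_t(X_t)=\frac{\mathrm d}{\mathrm dt}\ln\big[p_t(X_t)\det\nabla X_t\big]=\frac{\mathrm d}{\mathrm dt}\ln\frac{p_t(X_t)}{q_t(X_t)} .
\end{equation}
Suppose the centering in \eqref{eq:loss} were the exact value $\E_{p_t}g_t=0$. Then \eqref{eq:weight} would give $\TV(q_1,p_1)\le\E_{q_1}|\ln(p_1/q_1)|\le\eps$, with no Lipschitz constant. Every loss of accuracy found below is therefore due to the centering.

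\subsection{Motivation of the Lower Bound}\label{sec:motivation}

Take the geometric path from $\Nc(0,1)$ to $\Nc(0,s^2)$ with $s>1$, and let $R$ be large. Put $c_t=\E_{p_t}[g_t\mid |x|\le R]$ and
\[
\phi_t(x)=\frac{\mathbf 1\{|x|\le R\}}{p_t(x)}\int_x^R\big(g_t(y)-c_t\big)p_t(y)\dd y .
\]
This field transports the path conditioned on $[-R,R]$, and its Lipschitz constant is $O(R^2)$. Inside the interval its residual is exactly $c_t$, which is almost the particle average of $g_t$. The loss comes from the few particles that start outside, and is $O(R^4e^{-R^2/2})$. The target, however, has mass $e^{-(1+o(1))R^2/(2s^2)}$ outside the interval. The error is thus at least $\Lc^{1/s^2+o(1)}$, although every $p_t$ is Gaussian and the Lipschitz constant is only $O(\ln(1/\Lc))$.

Here the hidden mass stays in one fixed set. The sharp lower bound lets it move.

\subsection{Related Works}

Residual losses along a prescribed path differ in how they treat $\partial_t\ln Z_t$. \citet{mate} and \citet{nets} learn it, \citet{tian} estimate it with importance weights, and \citet{chenou} use sequential Monte Carlo. Stein transport \citep{nusken} uses the same unweighted centering as PGPS in a kernel ridge regression, and studies the mean-field limit of that estimator. Apart from \citet{fan}, the closest guarantee is due to \citet{nets}. They bound $\mathrm{KL}(q_1\|p_1)$ by the square root of the residual loss under $q_t$ when $\partial_t\ln Z_t$ is exact. When it is estimated, their bound takes the estimation error as an input. Our results require no knowledge of that error.

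It is known that a small training loss need not imply a good sampler. Dispersion losses do not see regions outside the support of the training distribution \citep[Appendix~A.2]{schopmans}. Ratio losses for generative flows on graphs can be lowered by circulations \citep{brunswic}. Small score errors under the true marginals need not give Wasserstein convergence \citep{zhou}. The first of these observations also underlies our construction. What we add is the exact rate at which an unseen region can grow under the loss \eqref{eq:loss}, together with a matching upper bound. We are not aware of an earlier result of this kind.

Other lower bounds for annealing paths concern the transfer of mass between modes, which slows Langevin dynamics or lengthens the path in Wasserstein distance \citep{chehab,chenliu}. The obstruction studied here needs no bottleneck.

Our tools are classical. We use Moser's flow for prescribing a Jacobian \citep{moser}, fine laminates as in the relaxation of variational problems \citep{dacorogna}, and maximal solutions and Osgood's criterion for scalar differential equations \citep{hartman}.

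\section{Hidden Mass along a Density Path}

We use the following conditions on the path.

\begin{assumption}\label{ass}
~
\begin{enumerate}
\item[(a)] \textbf{Smoothness and second moments}: $p_t(x)$ is positive and $C^\infty$ on $[0,1]\times\R^d$,
\[
M^2:=\sup_t\E_{p_t}g_t^2<\infty,\qquad\text{and}\qquad\int_0^1\E_{p_0}g_t^2\dd t<\infty .
\]
\item[(b)] \textbf{Lower tail of the time score}: for some $\kappa>0$, $\ \bar M^2:=\sup_t\E_{p_t}\big[g_t^2\,e^{\kappa t(g_t)_-}\big]<\infty$.
\end{enumerate}
\end{assumption}

The last condition in (a) ensures that the zero field has finite loss. Part (b) is needed only for upper bounds. We will see that it follows from (a) for geometric paths, and that both parts hold for smooth Gaussian paths.

\subsection{Growth of the Hidden Mass}

Call a measurable function $f:\R^d\to[0,1]$ a \emph{test}. Since $\frac{\mathrm d}{\mathrm dt}\E_{p_t}f=\E_{p_t}[fg_t]$, the fastest rate at which a portion $u$ of $p_t$ can gain mass is
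\begin{equation}\label{eq:Lambda}
\Lambda_t(u)=\sup\big\{\E_{p_t}[fg_t]:\ f\text{ a test},\ \E_{p_t}f=u\big\},\qquad u\in[0,1].
\end{equation}
The ratio $\Lambda_t(u)/u$ is the conditional value at risk of $g_t$ at upper-tail probability $u$ \citep{cvar}. Let $\Uc$ be the set of absolutely continuous $u:[0,1]\to[0,1]$ with $u(0)=0$. We charge a curve only for growth beyond the rate \eqref{eq:Lambda}:
\begin{equation}\label{eq:V}
I(u)=\int_0^1\big(\dot u(t)-\Lambda_t(u(t))\big)_+^2\dd t,\qquad
V(\eps)=\sup\{u(1):u\in\Uc,\ I(u)\le\eps^2\},\qquad u_*=V(0).
\end{equation}
Equivalently, $u_*$ is the terminal value of the maximal solution of
\begin{equation}\label{eq:ode}
\dot u=\Lambda_t(u),\qquad u(0)=0 .
\end{equation}
Zero always solves \eqref{eq:ode}. It need not be the only solution, because $\Lambda_t$ has infinite slope at $0$ whenever $g_t$ is unbounded above.

\subsection{Constructing the Vector Field}

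The main construction realizes these scalar curves by actual flows, in every dimension $d\ge1$.

\begin{proposition}\label{prop:realize}
Suppose Assumption~\ref{ass}(a) holds. Let $u\in\Uc$ be nondecreasing with $u(1)<1$ and $I(u)<\infty$. Let $\nu$ be a probability measure with $(1-u(1))\,\nu\le p_1$. Then there are fields $\phi^j\in C_c^\infty([0,1]\times\R^d;\R^d)$ whose output laws $q_1^j$ satisfy
\[
q_1^j\Rightarrow\nu\qquad\text{and}\qquad\limsup_{j\to\infty}\Lc(\phi^j)\le\frac{I(u)}{(1-u(1))^2}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:realize}. The flow stretches very thin slabs, which contain almost no particles, into gaps that hold a prescribed local fraction of $p_t$. Between the gaps all particles have nearly the same importance weight. Closing gaps in one place and opening them in another relocates the hidden mass without changing that common weight. The residual is then nonconstant only where there are almost no particles.

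\section{Theoretical Analysis}

The scalar problem \eqref{eq:V} describes the worst case over all admissible fields.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass}(a),
\[
\omega(\eps)\ \ge\ \max\{u_*,\ V(\eps)/2\},
\]
even if only $C_c^\infty$ fields are allowed. Every probability measure $\nu$ with $(1-u_*)\nu\le p_1$ is the weak limit of the outputs of a sequence of $C_c^\infty$ fields whose losses tend to zero.
\item[(ii)] Under Assumption~\ref{ass}(a) and (b), with $C=1+\kappa^{-1}+\bar M$,
\[
\omega(\eps)\ \le\ V(C\eps)+\eps\ \le\ (C+1)V(\eps).
\]
Every weak limit $\nu$ of outputs of admissible fields whose losses tend to zero satisfies $(1-u_*)\nu\le p_1$.
\end{enumerate}
In particular, under (a) and (b), $\lim_{\eps\to0}\omega(\eps)=u_*$, and the loss is consistent if and only if $u_*=0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The upper bound involves neither a Poincar\'e constant nor a Lipschitz constant.

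Consistency is thus a uniqueness question for \eqref{eq:ode}, and it is decided by the upper tail of the time score. A uniformly exponential tail gives $\Lambda_t(u)\lesssim u\ln(e/u)$, which satisfies Osgood's uniqueness condition. If instead $\Lambda_t(u)\gtrsim u\ln^{1+\gamma}(1/u)$ for some $\gamma>0$, for all small $u$ and on some time interval, then hidden mass can grow from zero in finite time.

\subsection{Selection of Path}

How much can a better path help? Let
\[
T(\delta)=\sup\{\E_{p_1}f:\ f\text{ a test},\ \E_{p_0}f=\delta\}
\]
be the power of the best test of $p_0$ against $p_1$ at level $\delta$. It depends only on the endpoints, and $T(\delta)\to0$ as $\delta\to0$.

\begin{theorem}\label{thm:path}
Let $0<\eps<1$.
\begin{enumerate}
\item[(i)] Let a path satisfy Assumption~\ref{ass}(a), let $k\ge2$, and put $M_k=\max\{1,\sup_t\|g_t\|_{L^k(p_t)}\}$. If $M_k<\infty$, which always holds for $k=2$, then
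\[
\omega(\eps)\ \ge\ \tfrac12\,T\Big(\big(\eps^2/(8M_k)\big)^{k/(2k-1)}\Big).
\]
If $M_k<\infty$ for all $k$, then $\omega(\eps)\ge\eps^{o(1)}\,T(\eps)$ as $\eps\to0$.
\item[(ii)] If the geometric path satisfies Assumption~\ref{ass}(a), then it satisfies (b) with $\kappa=1$, and
\[
\omega(\eps)\le2(3+\bar M)\,T(\eps).
\]
In particular, the loss is consistent for this path.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:path}. Under the moment conditions of (i), no path lets a loss of $\eps^2$ rule out the omission of a region whose \emph{initial} mass is polynomially smaller than $\eps$. This matters in high dimension even for easy targets. For $p_t=\Nc(t\mathbf 1,I_d)$ we have $M_2=\sqrt d$ and $T(e^{-d/2})\ge1/2$. Hence $\omega(\eps)\ge1/4$ as soon as $\eps^2\ge8\sqrt d\,e^{-3d/4}$.

\section{Examples}

\subsection{Gaussian Target Distribution}

\begin{theorem}\label{thm:gauss}
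Let $p_t=\Nc(\mu_t,\Sigma_t)$, where $\mu_t$ and $\Sigma_t\succ0$ are smooth on $[0,1]$. Then, as $\eps\to0$,
\[
\omega(\eps)=\eps^{\theta+o(1)},\qquad
\theta=\exp\Big(-\int_0^1\lambda_t\dd t\Big),\qquad
\lambda_t=\Big(\lambda_{\max}\big(\Sigma_t^{-1/2}\dot\Sigma_t\Sigma_t^{-1/2}\big)\Big)_+ .
\]
For $p_0=\Nc(0,I_d)$ and $p_1=\Nc(\mu,\Sigma)$, the geometric path has $\theta=\min\{1,1/\lambda_{\max}(\Sigma)\}$. Every LwS path with $\beta\le1/2$ between these endpoints has $\theta\le4\beta(1-\beta)$.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. Each expansion of the path lowers the exponent, and contraction does not restore it. Strong shrinkage is costly because the contracted target must be expanded again. For example, let $\Sigma\preceq I_d$, as for the posterior of a linear Gaussian model with prior $p_0$. The geometric path retains the square-root exponent $\theta=1$. The value $\beta=0.2$, which lies in the search grid of \citet{fan}, has $\theta\le0.64$.

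\subsection{Neal's Funnel}

The funnel of \citet{neal} is the law of $(v,x)\in\R\times\R^{d-1}$ with $v\sim\Nc(0,9)$ and $x\mid v\sim\Nc(0,e^vI_{d-1})$. The case $d=10$ is a standard benchmark for flow samplers \citep{tian}.

\begin{theorem}\label{thm:funnel}
Let $d\ge2$, let $p_0=\Nc(0,I_d)$, and let $p_1$ be the funnel. For every $\alpha\in[0,1]$, the particle loss is consistent for the LwS path if and only if $\beta=1$.

If $\beta<1$, then $u_*>0$, and there are $C_c^\infty$ fields whose losses tend to zero while their outputs stay bounded away from $p_1$ in total variation and in $W_2$. Moreover, for a constant $C_d$ depending only on $d$,
\[
\omega(\eps)\ \ge\ u_*\ \ge\ 1-C_d\,\beta^{1/4}\qquad\text{for every }\eps>0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:funnel}. As the shrinkage is undone, the neck of the funnel widens at a rate proportional to the depth $|v|$. The time score therefore contains the product of the depth and a chi-squared variable. At probability level $e^{-\ell}$ this product has size $\ell^{3/2}$, which violates Osgood's condition. When $\beta=1$ the product is absent.

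\section{Conclusion}

Under Assumption~\ref{ass}, the accuracy certified by the PGPS particle loss is determined by a scalar control problem built from the upper tail of the time score. Once the particles are no longer assumed to follow the path, a square-root bound in terms of the loss alone fails already for Gaussian paths. On the funnel with shrinkage, no vanishing bound in terms of the loss alone exists.

These are worst-case statements about a certificate. They do not contradict the results of \citet{fan}, whose hypotheses differ, and they do not address whether shrinkage makes training easier. We have not determined the sharp rate under a fixed Lipschitz bound, with finitely many particles, or with Langevin adjustment, which would tend to fill the gaps in our construction.

\begin{thebibliography}{99}

\bibitem[Albergo and Vanden-Eijnden(2024)]{nets}
M.~S. Albergo and E.~Vanden-Eijnden. NETS: A non-equilibrium transport sampler. arXiv:2410.02711, 2024.

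\bibitem[Brunswic(2026)]{brunswic}
L.~Brunswic. Universality and convergence of generative flows. arXiv:2610.05490, 2026.

\bibitem[Chehab et~al.(2024)]{chehab}
O.~Chehab, A.~Korba, A.~Stromme, and A.~Vacher. Provable convergence and limitations of geometric tempering for Langevin dynamics. arXiv:2410.09697, 2024.

\bibitem[Chen and Liu(2026)]{chenliu}
H.~Chen and S.~Liu. Transport along local annealing paths: Wasserstein geometry and multimodal sampling. arXiv:2611.05605, 2026.

\bibitem[Chen et~al.(2025)]{chenou}
W.~Chen, Z.~Ou, and Y.~Li. Neural flow samplers with shortcut models. arXiv:2502.07337, 2025.

\bibitem[Dacorogna(2008)]{dacorogna}
B.~Dacorogna. \emph{Direct Methods in the Calculus of Variations}. Springer, second edition, 2008.

\bibitem[Fan et~al.(2024)]{fan}
M.~Fan, R.~Zhou, C.~Tian, and X.~Qian. Path-guided particle-based sampling. In \emph{ICML}, 2024. arXiv:2412.03312.

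\bibitem[Hartman(1964)]{hartman}
P.~Hartman. \emph{Ordinary Differential Equations}. Wiley, 1964.

\bibitem[M\'at\'e and Fleuret(2023)]{mate}
B.~M\'at\'e and F.~Fleuret. Learning interpolations between Boltzmann densities. \emph{Transactions on Machine Learning Research}, 2023.

\bibitem[Moser(1965)]{moser}
J.~Moser. On the volume elements on a manifold. \emph{Transactions of the American Mathematical Society}, 120:286--294, 1965.

\bibitem[Neal(2003)]{neal}
R.~M. Neal. Slice sampling. \emph{Annals of Statistics}, 31:705--767, 2003.

\bibitem[N\"usken(2024)]{nusken}
N.~N\"usken. Stein transport for Bayesian inference. arXiv:2409.01464, 2024.

\bibitem[Rockafellar and Uryasev(2000)]{cvar}
R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2:21--41, 2000.

\bibitem[Schopmans et~al.(2026)]{schopmans}
H.~Schopmans, C.~von Klitzing, and P.~Friederich. Efficient training of Boltzmann generators using off-policy log-dispersion regularization. arXiv:2602.03729, 2026.

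\bibitem[Tian et~al.(2024)]{tian}
Y.~Tian, N.~Panda, and Y.~T. Lin. Liouville flow importance sampler. In \emph{ICML}, 2024. arXiv:2405.06672.

\bibitem[Vaikuntanathan and Jarzynski(2008)]{vj}
S.~Vaikuntanathan and C.~Jarzynski. Escorted free energy simulations: Improving convergence by reducing dissipation. \emph{Physical Review Letters}, 100:190601, 2008.

\bibitem[Zhou(2026)]{zhou}
Y.~Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Properties of the Scalar Problem}

\begin{lemma}\label{lem:basic}
Suppose Assumption~\ref{ass}(a) holds.
\begin{enumerate}
\item[(i)] The family $\{p_t\}$ is tight, and $t\mapsto p_t$ and $t\mapsto p_tg_t$ are continuous in $L^1(\R^d)$. For bounded measurable $f$, $\frac{\mathrm d}{\mathrm dt}\E_{p_t}f=\E_{p_t}[fg_t]$. In particular $\E_{p_t}g_t=0$.
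\item[(ii)] $\Lambda_t(u)$ is jointly continuous and concave in $u$, with $0\le\Lambda_t\le M$ and $\Lambda_t(0)=\Lambda_t(1)=0$. For $\lambda>0$ and $u>0$,
\begin{equation}\label{eq:jensen}
\Lambda_t(u)\le\lambda u\ln\big(\E_{p_t}e^{g_t/\lambda}/u\big).
\end{equation}
\item[(iii)] The supremum defining $V$ may be restricted to nondecreasing curves. For $\vartheta\in[0,1]$, $I(\vartheta u)\le\vartheta^2I(u)$. Also $V(C\eps)\le CV(\eps)$ for $C\ge1$, and $V(\eps)\ge\eps$ for $\eps\le1$.
\item[(iv)] $V(\eps)\to u_*$ as $\eps\to0$, and some nondecreasing $u\in\Uc$ has $I(u)=0$ and $u(1)=u_*$.
\item[(v)] Let $\eps>0$. If $\bar u:[0,1]\to[\eps,1]$ is absolutely continuous and $\dot{\bar u}\ge\Lambda_t(\bar u)$ almost everywhere, then $V(\eps)\le2\bar u(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Scheff\'e's lemma gives continuity of $p_t$ in $L^1$, and tightness follows by compactness of $[0,1]$. The tails $\int_{|x|>R}p_t|g_t|\le M\,p_t(|x|>R)^{1/2}$ are then uniformly small, and $p_tg_t$ is uniformly continuous on compact sets. This gives the second continuity claim. The derivative formula follows from Fubini's theorem.

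(ii) Concavity follows by mixing tests, nonnegativity from the constant test, and the bound $M$ from Cauchy--Schwarz. The endpoint values follow from (i). Mixing a test $f$ of mean $u$ with $0$ or $1$ gives a test $f'$ of any prescribed mean $u'$, with $\E_{p_t}(f-f')^2\le\E_{p_t}|f-f'|=|u-u'|$. Hence
\[
|\Lambda_t(u)-\Lambda_s(u')|\le\|p_tg_t-p_sg_s\|_1+M\big(|u-u'|+\|p_t-p_s\|_1\big)^{1/2}.
\]
Inequality \eqref{eq:jensen} is Jensen's inequality under the probability density $fp_t/u\le p_t/u$.

(iii) Let $\tilde u$ be the running maximum of $u$. At almost every time, either $\dot{\tilde u}=0$, or $\tilde u=u$ and $\dot{\tilde u}=\dot u$. Since $\Lambda_t\ge0$, we get $I(\tilde u)\le I(u)$. Concavity gives $\Lambda_t(\vartheta u)\ge\vartheta\Lambda_t(u)$, which implies both scaling claims. The curve $u(t)=\eps t$ gives the last claim.

(iv) Choose nondecreasing $u_j$ with $I(u_j)\to0$ and $u_j(1)\to\lim_{\eps\to0}V(\eps)$. The derivatives are bounded in $L^2$, because $0\le\dot u_j\le M+(\dot u_j-\Lambda_t(u_j))_+$. A subsequence therefore converges uniformly to some $u$. By (ii), $0\le u(t)-u(s)\le\int_s^t\Lambda_\tau(u(\tau))\dd\tau$ for $s<t$. Thus $u\in\Uc$ and $I(u)=0$.

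(v) Let $I(u)\le\eps^2$ and $w=u/\bar u$. Where $w>1$, concavity gives $\Lambda_t(u)\le w\Lambda_t(\bar u)\le w\dot{\bar u}$, so
\[
\dot w=\frac{\dot u-w\dot{\bar u}}{\bar u}\le\frac{(\dot u-\Lambda_t(u))_+}{\eps}.
\]
Since $w(0)=0$, integration gives $(w(1)-1)_+\le1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:realize}}\label{app:realize}

We first realize a prescribed local fraction $\rho_t(x)$ of occupied space.

\begin{lemma}\label{lem:laminate}
Suppose Assumption~\ref{ass}(a) holds. Let $\sigma$ be smooth on $[0,1]\times\R^d$, with $\sigma_0=0$, $\sup\sigma^2<1$, and $\partial_t\sigma$ bounded. Put $\rho=1-\sigma^2$ and $m(t)=\E_{p_t}\rho_t$. Then there are $C_c^\infty$ fields $\phi^j$ with
\[
q_1^j\Rightarrow\frac{\rho_1p_1}{m(1)}\qquad\text{and}\qquad
\Lc(\phi^j)\to\int_0^1\Big(\frac{\E_{p_t}[\partial_t\rho_t]}{m(t)}\Big)^2\dd t .
\]
\end{lemma}

\begin{proof}
Let $R$ be a positive integer and $Q=[-R,R]^d$. Call a smooth field on $[0,1]\times Q$ \emph{tangent} if, for each $i$, its $i$th component vanishes on the faces $x_i=\pm R$. Its flow preserves the interior and each face of $Q$. We extend such a field by zero and define $q_t$ and $\Lc$ by the same formulas as before. Outside $Q$ we then have $q_t=p_0$ and $\Rc_t=g_t$.

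\emph{Step 1: tangent fields suffice.} Let $\phi$ be tangent. Take a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For small $\delta$, put $\chi_\delta(x)=\prod_i\chi((R-|x_i|)/\delta)$. Then $\chi_\delta\phi\in C_c^\infty$.

Since the $i$th component of $\phi$ is $O(R-|x_i|)$, the term $\nabla\chi_\delta\cdot\phi$ is bounded uniformly in $\delta$. So are the residuals of $\chi_\delta\phi$ on $Q$. Each trajectory of $\phi$ starting in the interior stays in a compact subset of the interior. For small $\delta$, the cutoff changes neither that trajectory nor the residual along it. Dominated convergence with respect to $p_0(x)\dd x\dd t$ now gives $\Lc(\chi_\delta\phi)\to\Lc(\phi)$, and the outputs converge weakly.

\emph{Step 2: the coarse flow.} Define
\[
m_R(t)=\frac{1}{p_0(Q)}\int_Q\rho_tp_t,\qquad\bar q_t=\frac{\rho_tp_t}{m_R(t)}\quad\text{on }Q .
\]
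The function $\bar q_t$ is smooth and positive, has constant mass, and satisfies $\bar q_0=p_0$. Let $F_i$ be the average of $-\partial_t\bar q_t$ over $x_{i+1},\dots,x_d\in[-R,R]$. Thus $F_d=-\partial_t\bar q_t$ and $F_0=0$. Set
\[
J_i(t,x)=\int_{-R}^{x_i}(F_i-F_{i-1})(t,x_1,\dots,x_{i-1},y)\dd y .
\]
Then $J$ is tangent and $\nabla\cdot J=-\partial_t\bar q_t$. The flow $Y_t$ of $J/\bar q$ therefore carries $p_0|_Q$ to $\bar q_t$. With $\varrho_t=\rho_t\circ Y_t$, this reads
\begin{equation}\label{eq:coarse}
p_t(Y_t)\det\nabla Y_t=m_R(t)\,p_0/\varrho_t .
\end{equation}

\emph{Step 3: opening the gaps.} Let $\eta>0$. Let $h\ge0$ be smooth and $1$-periodic with mean $1$, and positive on a set of measure at most $\eta$ per period. The function $H(y)=\int_0^y(h-1)$ is periodic and vanishes at the integers. For a positive integer $n$, define on $Q$
\[
\Psi_t(x)=x+\frac1n\big(1-\varrho_t(x)\big)H(nx_1)\,e_1 .
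\]
Its Jacobian determinant is
\[
\det\nabla\Psi_t=\varrho_t+(1-\varrho_t)h(nx_1)-\frac1nH(nx_1)\,\partial_1\varrho_t ,
\]
which is at least $\frac12\inf\rho>0$ for large $n$. On each segment of $Q$ parallel to $e_1$, the map $\Psi_t$ is then increasing and fixes both ends. So it is a diffeomorphism of $Q$ that preserves each face. Also $\Psi_0$ is the identity. Hence $X_t=Y_t\circ\Psi_t$ is the flow of the tangent field $(\partial_tX_t)\circ X_t^{-1}$.

For fixed $R$ and $h$, both $\Psi_t(x)-x$ and $\partial_t\Psi_t(x)$ are uniformly $O(1/n)$. Put $\zeta_t=(\sigma_t/\sqrt{\rho_t})\circ Y_t$. This function is smooth, and $\zeta_t^2=(1-\varrho_t)/\varrho_t$. By \eqref{eq:weight} and \eqref{eq:coarse}, uniformly on $[0,1]\times Q$,
\begin{align}
\Rc_t(X_t(x))&=\partial_t\ln\Big[m_R(t)\,\frac{p_0(\Psi_t(x))}{\varrho_t(\Psi_t(x))}\,\det\nabla\Psi_t(x)\Big]\notag\\
&=\frac{\dot m_R(t)}{m_R(t)}+\partial_t\ln\big(1+\zeta_t(x)^2h(nx_1)\big)+O(1/n).\label{eq:res}
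\end{align}
The middle term equals $2\zeta\dot\zeta h/(1+\zeta^2h)$. Its square is at most $\dot\zeta^2h$. It vanishes where $\zeta=0$, and elsewhere its square is also at most $4\dot\zeta^2\zeta^{-2}\mathbf 1\{h>0\}$. By periodic averaging, its squared norm in $L^2(p_0\dd x\dd t)$ has a limit as $n\to\infty$. That limit is at most
\[
\int_0^1\!\!\int_Q\dot\zeta^2\min\{1,4\eta/\zeta^2\}\,\mathbf 1\{\zeta\ne0\}\,p_0\dd x\dd t .
\]
This bound tends to zero as $\eta\to0$, by dominated convergence.

\emph{Step 4: passing to the limit.} As $n\to\infty$, $X_t\to Y_t$ uniformly. So $q_1$ converges weakly to $\bar q_1\mathbf 1_Q+p_0\mathbf 1_{Q^c}$, and $\E_{q_t}g_t$ converges in $L^2(\mathrm dt)$ to
\[
c_R(t)=\int_Q\bar q_tg_t+\int_{Q^c}p_0g_t .
\]
Letting $n\to\infty$ and then $\eta\to0$, we see from \eqref{eq:res} that the loss approaches
\begin{equation}\label{eq:lossR}
p_0(Q)\int_0^1\Big(\frac{\dot m_R}{m_R}-c_R\Big)^2\dd t+\int_0^1\!\!\int_{Q^c}(g_t-c_R)^2p_0\dd x\dd t .
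\end{equation}
Finally let $R\to\infty$. By tightness and $M<\infty$, we have $m_R\to m$, $\dot m_R\to\dot m$ and $\int_Q\bar q_tg_t\to\E_{p_t}[\rho_tg_t]/m$, uniformly in $t$. The last condition in Assumption~\ref{ass}(a) shows that $\int_{Q^c}p_0g_t\to0$ in $L^2(\mathrm dt)$, and that the second term of \eqref{eq:lossR} tends to zero. Since $\dot m=\E_{p_t}[\partial_t\rho_t]+\E_{p_t}[\rho_tg_t]$, the first term has the claimed limit. The output laws tend to $\rho_1p_1/m(1)$. Weak convergence is metrizable, so a diagonal sequence completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
If $u(1)=0$, then $\nu=p_1$, and we apply Lemma~\ref{lem:laminate} with $\sigma=0$. Suppose $u(1)>0$.

The derivative $\dot u$ is nonnegative and lies in $L^2$. Approximate it in $L^2$ by smooth functions that have the same integral, are positive on $(0,1]$, and are proportional to $t$ near $0$. By Lemma~\ref{lem:basic}(ii), $I$ is continuous under this approximation. We may therefore assume that $u>0$ on $(0,1]$ and that $\sqrt u$ is smooth on $[0,1]$.

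Let $\mathcal F$ be the set of smooth $f:\R^d\to(0,1)$ that are constant outside a compact set. For $f\in\mathcal F$, the function $t\mapsto\E_{p_t}f$ is smooth and positive. Put $f^{[t]}=u(t)f/\E_{p_t}f$, which has $p_t$-mean $u(t)$. We use the following approximation property.
\begin{quote}
For $t>0$, any test of $p_t$-mean $u(t)$ is an $L^2(p_t)$ limit of functions $f^{[t]}$ with $f\in\mathcal F$ and $\sup f^{[t]}<1$.
\end{quote}
To see this, first mix the test with a small weight of the constant $u(t)$, so that its values lie in a compact subinterval of $(0,1)$. Then approximate it by members of $\mathcal F$ with values in that subinterval. The normalizing factors tend to $1$.

Fix $\delta>0$. For every $t_0\in[0,1]$ there is $f\in\mathcal F$ such that, at $t=t_0$,
\begin{equation}\label{eq:local}
\sup f^{[t]}<1\qquad\text{and}\qquad\Big|\E_{p_t}\big[f^{[t]}g_t\big]-\min\{\dot u(t),\Lambda_t(u(t))\}\Big|<\delta .
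\end{equation}
For $t_0=0$ any $f$ works. For $t_0>0$, mix a near-maximizer in \eqref{eq:Lambda} with the constant test to get the required value, and apply the approximation property. Both conditions in \eqref{eq:local} are open in $t$, by Lemma~\ref{lem:basic}.

Take a finite smooth partition of unity $\{\chi_i\}$ on $[0,1]$ subordinate to these neighborhoods, and put $F_t=\sum_i\chi_i(t)f_i^{[t]}$. Then $\sup F<1$ and $\E_{p_t}F_t=u(t)$. Differentiating the last identity gives
\begin{equation}\label{eq:dF}
\E_{p_t}[\partial_tF_t]=\dot u(t)-\E_{p_t}[F_tg_t].
\end{equation}
By \eqref{eq:local}, this is within $\delta$ of $(\dot u-\Lambda_t(u))_+$.

It remains to set the terminal law. The test $f_*=1-(1-u(1))\,\mathrm d\nu/\mathrm dp_1$ has $p_1$-mean $u(1)$. Choose $f\in\mathcal F$ with $\sup f^{[1]}<1$ and $\|f^{[1]}-f_*\|_{L^2(p_1)}<\delta$. On a short interval $[1-\delta',1]$, replace $F_t$ by a smooth convex interpolation from $F_t$ to $f^{[t]}$. The mean is still $u(t)$, so \eqref{eq:dF} still holds. Its right side is bounded by $\max\dot u+M$, whatever the speed of the interpolation. For small $\delta'$ we thus have $\sup F<1$, $F_1=f^{[1]}$, and
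\[
\Big(\int_0^1\big(\E_{p_t}[\partial_tF_t]\big)^2\dd t\Big)^{1/2}\le\sqrt{I(u)}+2\delta .
\]

The function $F$ is $u(t)$ times a smooth positive function that is independent of $x$ outside a compact set. So $\sigma=\sqrt F$ satisfies the hypotheses of Lemma~\ref{lem:laminate}, with $m=1-u\ge1-u(1)$. The terminal law $(1-F_1)p_1/(1-u(1))$ tends to $\nu$ as $\delta\to0$. Apply the lemma and take a diagonal sequence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The upper bound extracts a scalar curve from an arbitrary field.

\begin{lemma}\label{lem:upper}
Suppose Assumption~\ref{ass}(a) and (b) hold, and let $\phi$ be admissible with $\Lc(\phi)\le\eps^2\le1$. Then there is $u\in\Uc$ with $I(u)\le(1+\kappa^{-1}+\bar M)^2\eps^2$ such that
\begin{equation}\label{eq:dom}
(1-u(1))\,q_1(B)\le p_1(B)+\eps\qquad\text{for every Borel set }B .
\end{equation}
\end{lemma}

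\begin{proof}
Put $c(t)=\E_{q_t}g_t$. Along almost every trajectory, $\Rc_t(X_t)-c(t)$ is square integrable in $t$, and $\Rc_t(X_t)$ is continuous. Hence $c\in L^2[0,1]$. Define
\[
m(t)=\exp\int_0^tc,\qquad S_t=\ln\frac{p_t}{m(t)q_t},\qquad s(t)=\int_0^t\|\Rc_\tau-c(\tau)\|_{L^2(q_\tau)}\dd\tau .
\]
By \eqref{eq:weight}, $S_t(X_t)=\int_0^t(\Rc_\tau(X_\tau)-c(\tau))\dd\tau$. The inequalities of Minkowski and Cauchy--Schwarz give
\[
\|S_t\|_{L^2(q_t)}\le s(t)\le\eps\sqrt t,\qquad\|\dot s\|_{L^2[0,1]}\le\eps .
\]
We now drop $t$ from the notation and set $u=1-me^{-s}$. By Jensen's inequality,
\[
w:=\int\min\{p,mq\}=m\,\E_qe^{-S_-}\ge1-u .
\]
Thus $0<1-u\le w\le\min\{1,m\}$, and $u\in\Uc$. Almost everywhere,
\begin{equation}\label{eq:udot}
\dot u=(1-u)(\dot s-c).
\end{equation}

We bound $-c$. The function $(1-mq/p)_+$ is a test of $p$-mean $1-w$, and
\begin{equation}\label{eq:excess}
(mq-p)_+=mq\,(1-e^{-S_-})\le mq\,S_- .
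\end{equation}
Since $\E_pg=0$, it follows that
\begin{equation}\label{eq:mc}
-mc=\int(p-mq)_+\,g-\int(mq-p)_+\,g\le\Lambda_t(1-w)+m\,\E_q[S_-g_-].
\end{equation}

Consider the first term. The number $u$ is the convex combination of $1-w$ and $1$ with weight $(1-u)/w$ on $1-w$. Concavity, $\Lambda_t(1)=0$ and $w\le m$ give
\begin{equation}\label{eq:first}
\frac{1-u}{m}\,\Lambda_t(1-w)\le\frac{1-u}{w}\,\Lambda_t(1-w)\le\Lambda_t(u).
\end{equation}

For the second term we split the space. The set $\{\kappa tg_-\le S_-\}$ contributes at most $s^2/(\kappa t)\le\eps^2/\kappa$ to $\E_q[S_-g_-]$. On its complement, $q=pe^{-S}/m\le pe^{\kappa tg_-}/m$. By Cauchy--Schwarz and Assumption~\ref{ass}(b), the complement contributes at most $s\bar M/\sqrt m$. Since $1-u\le\min\{1,m\}\le\sqrt m$, we obtain
\begin{equation}\label{eq:second}
(1-u)\,\E_q[S_-g_-]\le(\kappa^{-1}+\bar M)\,\eps .
\end{equation}

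Combining \eqref{eq:udot} with \eqref{eq:mc}--\eqref{eq:second} yields
\[
\dot u\le\Lambda_t(u)+\dot s+(\kappa^{-1}+\bar M)\eps ,
\]
which gives the bound on $I(u)$. Finally, \eqref{eq:excess} gives $mq(B)\le p(B)+ms$ at $t=1$. Multiply by $e^{-s}$ and use $me^{-s}\le1$ to get \eqref{eq:dom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $u\in\Uc$ be nondecreasing with $I(u)<\infty$, and let $\vartheta\in(0,1)$. Choose a set $B$ with $p_1(B)=\vartheta u(1)$, and let $\nu=p_1(\cdot\mid B^c)$. Then $\TV(\nu,p_1)=\vartheta u(1)$. Apply Proposition~\ref{prop:realize} to $\vartheta u$ and $\nu$. Total variation is weakly lower semicontinuous, so Lemma~\ref{lem:basic}(iii) gives
\[
\omega(\eps)\ge\vartheta u(1)\qquad\text{whenever}\qquad\frac{\vartheta^2I(u)}{(1-\vartheta)^2}<\eps^2 .
\]
If $I(u)\le\eps^2$, let $\vartheta\uparrow1/2$. If $I(u)=0$, let $\vartheta\uparrow1$. This proves both lower bounds.

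Now take the curve $u$ of Lemma~\ref{lem:basic}(iv). If $u_*<1$, Proposition~\ref{prop:realize} applied to $u$ gives the claim on weak limits. If $u_*=1$, apply it to the curves $\vartheta u$ with $\vartheta<1$. This yields every law with bounded density relative to $p_1$, and these laws are weakly dense.

(ii) By \eqref{eq:dom}, $q_1(B)-p_1(B)\le u(1)+\eps\le V(C\eps)+\eps$. Lemma~\ref{lem:basic}(iii) gives the second inequality. If $q_1^j\Rightarrow\nu$ and the losses tend to zero, then \eqref{eq:dom} and Lemma~\ref{lem:basic}(iv) give $(1-u_*)\nu(B)\le p_1(B)$ for open $B$. Outer regularity extends this to all Borel sets. The limit of $\omega$ follows from the two bounds and Lemma~\ref{lem:basic}(iv).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}\label{app:path}

\begin{proof}
(i) Put $\delta=(\eps^2/(8M_k))^{k/(2k-1)}$ and $\tau=\delta^{1/k}/M_k\le1$. Let $f$ be a test with $\E_{p_0}f=\delta$, and put $y(t)=\E_{p_t}f$. H\"older's inequality gives $\dot y\le M_ky^{1-1/k}$. Hence $y\le\delta(1+1/k)^k\le e\delta$ on $[0,\tau]$.

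Set $u(t)=\min\{t/\tau,1\}\,y(t)$. The test $\min\{t/\tau,1\}f$ shows that $\dot u-\Lambda_t(u)\le\tau^{-1}y\,\mathbf 1\{t<\tau\}$. Therefore
\[
I(u)\le e^2\delta^2/\tau\le8M_k\delta^{2-1/k}=\eps^2 .
\]
Since $u(1)=\E_{p_1}f$, we get $V(\eps)\ge T(\delta)$, and Theorem~\ref{thm:main}(i) gives the first claim. The function $T$ is concave with $T(0)=0$, and $\delta\le\eps$. So $T(\delta)\ge(\delta/\eps)T(\eps)=c_k\eps^{1/(2k-1)}T(\eps)$, where $c_k>0$ does not depend on $\eps$. As $k$ is arbitrary, the second claim follows.

(ii) Write $p_t=p_0e^{t\ell-\psi(t)}$ with $\ell=\ln(p_1/p_0)$. By (a), $\psi$ is smooth on $[0,1]$ and $\ell\in L^2(p_0)$. We have $g_t=\ell-\dot\psi(t)$ and $p_te^{-tg_t}=p_0e^{t\dot\psi-\psi}$. Hence
\[
\E_{p_t}\big[g_t^2e^{t(g_t)_-}\big]\le M^2+e^{t\dot\psi(t)-\psi(t)}\,\E_{p_0}\big(\ell-\dot\psi(t)\big)^2 ,
\]
which is bounded in $t$. This is (b) with $\kappa=1$.

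Let $f$ be a Neyman--Pearson test of level $\eps$. For some threshold $\ell_0$, it equals $1$ on $\{\ell>\ell_0\}$ and $0$ on $\{\ell<\ell_0\}$. Any test $f'$ with the same $p_t$-mean satisfies
\[
\E_{p_t}[(f-f')g_t]=\E_{p_t}[(f-f')(\ell-\ell_0)]\ge0 .
\]
So $\bar u(t)=\E_{p_t}f$ solves $\dot{\bar u}=\Lambda_t(\bar u)\ge0$, with $\bar u(0)=\eps$ and $\bar u(1)=T(\eps)$. Lemma~\ref{lem:basic}(v) gives $V(\eps)\le2T(\eps)$. Now apply Theorem~\ref{thm:main}(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\begin{proof}
With $z=\Sigma_t^{-1/2}(x-\mu_t)$ and $A_t=\Sigma_t^{-1/2}\dot\Sigma_t\Sigma_t^{-1/2}$,
\[
g_t=\tfrac12\big(z^\top A_tz-\operatorname{tr}A_t\big)+\dot\mu_t^\top\Sigma_t^{-1/2}z .
\]
The coefficients are bounded, so Assumption~\ref{ass} holds with a small $\kappa$. By Theorem~\ref{thm:main}, it suffices to prove $V(\eps)=\eps^{\theta+o(1)}$.

Fix $\gamma\in(0,1)$. We claim that there is $u_\gamma>0$ such that, for all $t$ and $0<u\le u_\gamma$,
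\begin{equation}\label{eq:gaussL}
(1-\gamma)\lambda_t\,u\ln(1/u)\le\Lambda_t(u)\le(\lambda_t+\gamma)\,u\ln(1/u).
\end{equation}
The upper bound follows from \eqref{eq:jensen}, because $\E_{p_t}\exp(g_t/(\lambda_t+\gamma/2))$ is bounded in $t$. The lower bound is trivial if $\lambda_t=0$. Otherwise let $z_1$ be the coordinate of $z$ along a top eigenvector of $A_t$, and use the test $\mathbf 1\{|z_1|>r\}$ of mean $u$. The linear term and the other centered squares contribute zero. So $\Lambda_t(u)\ge\frac12\lambda_t(r^2-1)u$, and $r^2=(2+o(1))\ln(1/u)$ as $u\to0$. This proves \eqref{eq:gaussL}.

Consider the curves
\[
\bar u(t)=\eps^{\exp\left(-\int_0^t(\lambda_s+\gamma)\dd s\right)},\qquad
u(t)=\begin{cases}\eps t/\sqrt\gamma,&t\le\gamma,\\[2pt]
(\eps\sqrt\gamma)^{\exp\left(-(1-\gamma)\int_\gamma^t\lambda_s\dd s\right)},&t\ge\gamma .\end{cases}
\]
For small $\eps$ both stay below $u_\gamma$. By \eqref{eq:gaussL}, $\bar u$ satisfies the hypotheses of Lemma~\ref{lem:basic}(v). Also $\dot u\le\Lambda_t(u)$ on $[\gamma,1]$, so $I(u)\le\eps^2$. Hence $u(1)\le V(\eps)\le2\bar u(1)$. Take logarithms, divide by $\ln\eps$, and let $\eps\to0$ and then $\gamma\to0$. This gives the exponent $\theta$.

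Between the stated endpoints, the LwS path is Gaussian with
\[
\Sigma_t^{-1}=(1-t)(1-\alpha t)^2I_d+tb_t^{-2}\Sigma^{-1}.
\]
For the geometric path, $\lambda_t=(1-\pi)_+/(1-t+t\pi)$ with $\pi=1/\lambda_{\max}(\Sigma)$. Integration gives $\theta=\min\{1,\pi\}$. For general $(\alpha,\beta)$, the inequality $\dot\Sigma_t\preceq\lambda_t\Sigma_t$ gives, for $t>0$,
\[
\Sigma=\Sigma_1\preceq\theta^{-1}\Sigma_t\preceq\theta^{-1}(b_t^2/t)\,\Sigma .
\]
So $\theta\le b_t^2/t$. If $\beta\le1/2$, take $t=\beta/(1-\beta)$. Then $b_t=2\beta$ and $\theta\le4\beta(1-\beta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:funnel}}\label{app:funnel}

\begin{proof}
Write $k=d-1$ and $\xi=(v,x)$. The funnel is proportional to $e^{-U}$, where
\[
U(v,x)=\tfrac1{18}\big(v+\tfrac{9k}2\big)^2+\tfrac12e^{-v}|x|^2\ \ge0 .
\]
Absorbing factors that depend only on $t$ into $Z_t$, we write the path \eqref{eq:lws} as $p_t=e^{-W_t}/Z_t$ with
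\[
W_t(\xi)=\tfrac12a_t|\xi|^2+t\,U(\xi/b_t)\ \ge0,\qquad a_t=(1-t)(1-\alpha t)^2,\qquad-3\le\dot a_t\le0 .
\]

\emph{Step 1: Assumption~\ref{ass}(a) holds for all $\alpha,\beta$.} Each time derivative of $W_t$ is bounded, uniformly in $t$, by a constant times a power of $G=e^{|v|}(1+|x|)$. Treating $t\le1/2$ and $t\ge1/2$ separately gives
\begin{equation}\label{eq:envelope}
\sup_te^{-W_t/2}\le e^{-|\xi|^2/32}+C\exp\big(-cv^2-\tfrac18e^{-|v|/\beta}|x|^2\big).
\end{equation}
The right side is integrable against every power of $G$, as one sees by integrating first in $x$. So $Z_t$ is smooth on $[0,1]$, and all moments of $g_t$ under $p_t$ and under $p_0$ are bounded in $t$.

\emph{Step 2: consistency for $\beta=1$.} Here $g_t=-\frac12\dot a_t|\xi|^2-U-\partial_t\ln Z_t$, so
\[
-U-C\le g_t\le\tfrac32|\xi|^2+C .
\]
Since $tU\le W_t$, the left inequality and \eqref{eq:envelope} give Assumption~\ref{ass}(b) with $\kappa=1/2$.

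Fix $t_1<1$. For $t\le t_1$ we have $p_t\le Ce^{-(1-t_1)^3|\xi|^2/2}$. The right inequality and \eqref{eq:jensen} then give $\Lambda_t(u)\le C'u\ln(e/u)$ on $[0,t_1]$. If $I(u)=0$, the derivative of $\ln\ln(e/u)$ is therefore at least $-C'$ wherever $u>0$ in $[0,t_1]$. This quantity tends to infinity as $u\to0$, so $u$ cannot leave zero on $[0,t_1]$. Letting $t_1\uparrow1$ gives $u_*=0$, and Theorem~\ref{thm:main}(ii) gives consistency.

\emph{Step 3: the time score for $\beta<1$.} Fix $\beta_0<1$ and let $\beta\le\beta_0$. From here on, constants depend only on $k$ and $\beta_0$. Let $t\in[\beta/2,\beta]$. Then
\[
\beta\le b_t\le2\beta,\qquad(1-\beta_0)^3\le a_t\le1,\qquad\gamma_t:=\frac{t(1-\beta)}{b_t}\in\Big[\frac{1-\beta_0}4,\,1\Big].
\]
In the variables $y=v/b_t$ and $z=\sqrt t\,b_t^{-1}e^{-y/2}x$,
\begin{equation}\label{eq:W}
W_t=\tfrac12a_t|\xi|^2+\tfrac t{18}\big(y+\tfrac{9k}2\big)^2+\tfrac12|z|^2 .
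\end{equation}
At fixed $\xi$ we have $t\,\partial_ty=-\gamma_ty$ and $t\,\partial_t|z|^2=(1-2\gamma_t+\gamma_ty)|z|^2$. Hence
\begin{equation}\label{eq:dW}
\big|\,t\,\partial_tW_t-\tfrac12\gamma_t\,y|z|^2\,\big|\le C(1+W_t).
\end{equation}

Next we bound the normalization. On the ball $|\xi|\le\beta$ we have $W_t\le C$, so $c\beta^{d}\le Z_t\le\int e^{-W_t/2}\le C$. Markov's inequality gives
\begin{equation}\label{eq:Wtail}
p_t(W_t\ge w)\le C\beta^{-d}e^{-w/2}.
\end{equation}
Consequently $\E_{p_t}(1+W_t)^{3/2}\le C\ln^{3/2}(e/\beta)\le C\beta^{-1/4}$. By \eqref{eq:W}, $|y||z|^2\le C\beta^{-1/2}(1+W_t)^{3/2}$. With \eqref{eq:dW} this yields
\begin{equation}\label{eq:dZ}
|t\,\partial_t\ln Z_t|=\big|\E_{p_t}[t\,\partial_tW_t]\big|\le C\beta^{-3/4}.
\end{equation}

For $\ell\ge\beta^{-1/2}$, consider the set
\[
E_\ell=\big\{-2\sqrt\ell\le y\le-\sqrt\ell,\quad\ell\le|z|^2\le2\ell\big\}.
\]
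On $E_\ell$ we have $v^2\le4\ell$ and $|x|^2=b_t^2e^y|z|^2/t\le16\ell$, so $W_t\le C\ell$. The volume element there satisfies
\[
\mathrm d\xi=b_t\big(b_te^{y/2}/\sqrt t\big)^k\dd y\dd z\ge\beta^de^{-k\sqrt\ell}\dd y\dd z .
\]
Since $\beta\ge\ell^{-2}$ and $Z_t\le C$, we get $p_t(E_\ell)\ge e^{-C_1\ell}$. By \eqref{eq:dW} and \eqref{eq:dZ}, on $E_\ell$,
\[
t\,g_t\ge\tfrac12\gamma_t\ell^{3/2}-C\ell-C\beta^{-3/4}\ge c\,\ell^{3/2},
\]
provided $\ell\ge C_2\beta^{-1/2}$ for a large enough $C_2\ge1$. For $u=e^{-C_1\ell}$, use the test $u\mathbf 1_{E_\ell}/p_t(E_\ell)$ in \eqref{eq:Lambda}. We conclude that
\begin{equation}\label{eq:nonosgood}
\Lambda_t(u)\ge c\,\beta^{-1}u\ln^{3/2}(1/u)\qquad\text{if }t\in[\beta/2,\beta]\text{ and }\ln(1/u)\ge C_1C_2\beta^{-1/2}.
\end{equation}

\emph{Step 4: hidden mass grows from zero.} Let $u=0$ on $[0,\beta/2]$. On $(\beta/2,\beta]$, let
\[
u(t)=\exp\big(-K\beta^{-1/2}\tau^{-2}\big),\qquad\tau=2t/\beta-1\in(0,1].
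\]
Then $\dot u/u=4K\beta^{-3/2}\tau^{-3}$. For $K\ge C_1C_2$, \eqref{eq:nonosgood} gives $\Lambda_t(u)/u\ge cK^{3/2}\beta^{-7/4}\tau^{-3}$. So $\dot u\le\Lambda_t(u)$ on $[0,\beta]$ for a large enough constant $K$. Extending $u$ as a constant on $[\beta,1]$ shows that $u_*\ge e^{-K/\sqrt\beta}>0$.

By Theorem~\ref{thm:main}(i), there are $C_c^\infty$ fields whose losses tend to zero and whose outputs converge weakly to a law $\nu\ne p_1$. Total variation and $W_2$ are both weakly lower semicontinuous, so both errors eventually stay bounded away from zero. Since $\beta_0<1$ was arbitrary, this covers every $\beta<1$.

\emph{Step 5: small $\beta$.} Take $\beta_0=1/2$, and let $B=\{|v|>K'\beta^{1/4}\}$ with $K'\ge18k$. At $t=\beta$, points of $B$ have $|y|\ge\frac12K'\beta^{-3/4}\ge9k$. By \eqref{eq:W}, they satisfy $W_\beta\ge K'^2\beta^{-1/2}/288$. If the constant $K'$ is large enough, \eqref{eq:Wtail} gives $p_\beta(B)\le e^{-K/\sqrt\beta}=u(\beta)$.

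Multiply $u$ on $[0,\beta]$ by the factor $p_\beta(B)/u(\beta)\le1$. By concavity this preserves $\dot u\le\Lambda_t(u)$. On $[\beta,1]$, continue with $u(t)=p_t(B)$, which satisfies the same inequality by \eqref{eq:Lambda}. The resulting curve has $I(u)=0$. Since $v\sim\Nc(0,9)$ under $p_1$,
\[
u_*\ge p_1(B)\ge1-K'\beta^{1/4}.
\]
For $\beta>1/2$ this bound is trivial, because $K'\ge18$. So we may take $C_d=K'$, and Theorem~\ref{thm:main}(i) completes the proof.
\end{proof}

\end{document}
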